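# Efficiency and prediction thresholds for data integration under prior probability shift with small noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under prior probability shift, profile likelihood combines datasets efficiently when the data-generating law is fixed. We ask what happens when the covariates predict the outcome accurately. We study linear regression with smooth, symmetric, light-tailed errors of scale $\sigma\to0$, bounded covariates with a Lipschitz index density, comparable sample sizes, and a Lipschitz, compactly supported density ratio. Provided that $n\sigma/\log n\to\infty$, the consistent root of the profile likelihood is efficient if and only if $n\sigma^2\to\infty$. Otherwise it underestimates $\sigma$ by an explicit amount. The pooled estimator, which ignores the shift, behaves in the opposite way: it is efficient if $n\sigma^2\to0$, and only then unless an explicit bias vector vanishes. We construct an estimator that is efficient at every rate of decay of $\sigma$. For prediction at interior covariate values, again with $n\sigma/\log n\to\infty$, we find the leading terms of the excess risks. The profile predictor improves on the plug-in predictor, and its constant matches a local minimax lower bound. It nevertheless loses to pooling when $n\sigma^3$ is below an explicit constant.

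**KEYWORDS:** dataset shift; incidental parameters; profile likelihood; semiparametric efficiency; small-noise asymptotics.

## 1 INTRODUCTION

Regression models are often fitted to data from several sources in which the outcome is distributed differently. Consider calibrating an inexpensive assay against a reference measurement, using both a population survey and specimens selected according to their reference values. The law of the covariates given the outcome is common to the two sources, but the law of the outcome is not. This is prior probability shift. In such applications the residual variation may be very small relative to the spread of the outcome.

Saerens et al. (2002) corrected for the shift by reweighting a model fitted to one dataset. Huang et al. (2024) used all the data through a profile likelihood that leaves the covariate distribution and the shifted outcome distribution unspecified. They proved semiparametric efficiency, and their simulations favor the resulting predictor over both the plug-in rule and naive pooling. Chen et al. (2015) developed related likelihood theory for odds ratio models. These results hold the data-generating law fixed.

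This paper asks whether those conclusions survive when the regression is nearly exact. The profile likelihood contains a kernel estimate of the outcome density, and its bandwidth is the error scale $\sigma$. A better regression therefore means more severe undersmoothing. We work with a location-scale linear model under the smoothness and overlap conditions of Section 2.1, and analyze the profile likelihood when $n\sigma/\log n\to\infty$. Two thresholds appear. The profile and pooled estimators exchange roles at $n\sigma^2\asymp1$, and the corresponding predictors do so at $n\sigma^3\asymp1$, unless the leading bias of pooling vanishes.

The mechanism is related to the incidental parameter problem (Neyman and Scott, 1948) and to small-bandwidth bias in two-step estimators (Cattaneo and Jansson, 2018). Here the bandwidth is itself a parameter of interest, and the first step solves a nonlinear matrix scaling problem (Sinkhorn, 1967). The closest technical work is Mordant (2024), who studied entropic transport maps with vanishing regularization by linearization, Neumann series and Fourier analysis. We use those devices too, but need a second-order expansion for paired observations. Harchaoui et al. (2020) obtained second-order expansions for a related coupling at fixed regularization, and our bias constant resembles the log-determinant in McCullagh's (2014) approximation to the permanent. For prediction, Maity et al. (2022) gave minimax rates for classification under label shift, and the order $1/(n\sigma^3)$ is familiar from score estimation (Dou et al., 2024). To our knowledge, the thresholds and constants below are new.

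Section 2 treats estimation, Section 3 treats prediction, and Section 4 specializes to normal errors. Proofs are in the Supplementary Materials that follow the discussion.

## 2 ESTIMATION WITH SMALL NOISE

### 2.1 Model and estimators

Let $\mathcal D_k=\{(Y_{ki},\mathbf X_{ki}):i\le n_k\}$, $k=1,2$, be independent random samples. Write $(Y_j,\mathbf X_j)$, $j\le n=n_1+n_2$, for their union, and put $\tau=n_2/n$. In the first population, $\mathbf X_1\sim G_1$ and
$$f(y\mid\mathbf x;\boldsymbol\theta)=\varsigma^{-1}\varphi\{(y-\boldsymbol\beta^{\rm T}\mathbf x)/\varsigma\},\qquad\boldsymbol\theta=(\boldsymbol\beta,\varsigma),$$
with known $\varphi$ and true parameter $(\boldsymbol\beta_0,\sigma)$. In the second, $Y_2\sim F_2$, and the law of the covariates given the outcome is the same as in the first. Only $\sigma$ and the sample sizes vary with $n$.

**Condition 1.** The density $\varphi$ is a positive, even Schwartz function with unit variance. The first three derivatives of $\log\varphi$ grow at most polynomially.

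**Condition 2.** The vector $\mathbf X_1$ is bounded, its first component is one, and ${\rm E}(\mathbf X_1\mathbf X_1^{\rm T})$ is nonsingular. The index $V=\boldsymbol\beta_0^{\rm T}\mathbf X_1$ has a density $g$, and $\mathbf m(v)=g(v){\rm E}(\mathbf X_1\mid V=v)$ is Lipschitz on $\mathbb R$.

**Condition 3.** $F_2$ has a Lipschitz density $f_2$ with compact support $\mathcal Y$, and $g>0$ on $\mathcal Y$.

**Condition 4.** $\tau\to\tau_0\in(0,1)$ and $\sigma\to0$.

Normal and logistic errors satisfy Condition 1. The log-profile likelihood $\ell_{\rm pr}(\boldsymbol\theta)$ of Huang et al. (2024) is, up to a constant, the maximum over probability vectors $\mathbf p$ of
$$\ell(\boldsymbol\theta,\mathbf p)=\sum_{j=1}^n\log\{f(Y_j\mid\mathbf X_j;\boldsymbol\theta)p_j\}-\sum_{i=1}^{n_2}\log\sum_{j=1}^nf(Y_{2i}\mid\mathbf X_j;\boldsymbol\theta)p_j .$$
Let $\widehat G_{\boldsymbol\theta}$ put the maximizing weights on the $\mathbf X_j$, let $\widehat F_2$ be the empirical law of the $Y_{2i}$, and define
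$${\rm d}\widehat R_{\boldsymbol\theta}(y)={\rm d}\widehat F_2(y)\Big/\int f(y\mid\mathbf x;\boldsymbol\theta)\,{\rm d}\widehat G_{\boldsymbol\theta}(\mathbf x).$$

We measure estimation error on the scale
$$\boldsymbol\vartheta=\big((\boldsymbol\beta-\boldsymbol\beta_0)/\sigma,\ \log(\varsigma/\sigma)\big).$$
The profile estimator $\widehat{\boldsymbol\theta}=(\widehat{\boldsymbol\beta},\widehat\sigma)$ maximizes $\ell_{\rm pr}$. The plug-in estimator $\widetilde{\boldsymbol\theta}$ maximizes the regression likelihood of $\mathcal D_1$, and the pooled estimator $\check{\boldsymbol\theta}$ maximizes that of $\mathcal D_1\cup\mathcal D_2$. To select the consistent root, all three maximizations are over $\Theta=\{\|\boldsymbol\vartheta\|\le\eta\}$, with $\eta$ a sufficiently small constant. For normal errors this restriction is unnecessary (Section 4).

### 2.2 Efficiency thresholds

Let $r=f_2/g$ on $\mathcal Y$ and $r=0$ elsewhere. Define
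$$z(v)=\frac{\tau r(v)}{1-\tau+\tau r(v)},\qquad t(\omega)=\int e^{{\rm i}\omega u}\varphi(u)\,{\rm d}u .$$
Thus $z(v)$ is the share of the observations near $v$ that come from $\mathcal D_2$.

Let $\mathbf s(y,\mathbf x)$ be the score of $f$ for $\boldsymbol\vartheta$ at zero, and let $\mathbf W_n=n^{-1}\sum_j\{\mathbf s(Y_j,\mathbf X_j)-{\rm E}\,\mathbf s(Y_j,\mathbf X_j)\}$. Put
$$i_1=\int\frac{\varphi'^2}{\varphi},\qquad i_2=\int\frac{(\varphi+u\varphi')^2}{\varphi},\qquad\mathbf Q_n={\rm E}[\mathbf X_1\mathbf X_1^{\rm T}\{1-\tau+\tau r(V)\}],$$
$\mathbf I_n={\rm diag}(i_1\mathbf Q_n,i_2)$, and
$$B_n=-\frac1{4\pi}\iint\log\{1-z(v)t(\omega)^2\}\,{\rm d}\omega\,{\rm d}v.\tag{1}$$
Their limits are denoted by $\mathbf Q$, $\mathbf I$ and $B>0$.

Even when $G_1$ and $F_2$ are known, the Fisher information per observation tends to $\mathbf I$ (Section S4). We therefore call an estimator *efficient* if its error, multiplied by $n^{1/2}$, converges in law to $N(\mathbf 0,\mathbf I^{-1})$. Let $\mathbf e=(0,\ldots,0,1)^{\rm T}$ and
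$$\delta_n=\{\log n/(n\sigma)\}^{1/2},\qquad\alpha_n=\delta_n+\sigma^{1/2},\qquad\zeta_n=n^{-1/2}+(n\sigma)^{-1}.$$

**Theorem 1 (Profile estimator)** *Under Conditions 1–4, if $n\sigma/\log n\to\infty$, then*
$$\widehat{\boldsymbol\vartheta}=\mathbf I_n^{-1}\mathbf W_n-\frac{B_n}{i_2n\sigma}\,\mathbf e+O_p(\alpha_n\zeta_n).\tag{2}$$
*In this range the following hold.*

*(i) The estimator is efficient if and only if $n\sigma^2\to\infty$.*

*(ii) If $n\sigma^2\to c\in(0,\infty)$, then $n^{1/2}\widehat{\boldsymbol\vartheta}$ converges in law to $N\{-B\mathbf e/(i_2c^{1/2}),\mathbf I^{-1}\}$. The profile likelihood ratio statistic for the true hypothesis $\varsigma=\sigma$ converges to a noncentral $\chi^2_1$ law with noncentrality $B^2/(i_2c)$.*

*(iii) If $n\sigma^2\to0$, then $n\sigma\log(\widehat\sigma/\sigma)\to-B/i_2$ in probability.*

Part (iii) shows that correctly modeled additional data can be very harmful. If $\sigma=(\log n)^2/n$, the relative error of $\widehat\sigma$ has order $(\log n)^{-2}$, whereas discarding $\mathcal D_2$ gives order $n^{-1/2}$.

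**Theorem 2 (Pooled estimator)** *Under Conditions 1–4,*
$$\check{\boldsymbol\vartheta}=\mathbf I_n^{-1}\mathbf W_n+\sigma(\boldsymbol\Delta^{\rm T},0)^{\rm T}+o_p(n^{-1/2}+\sigma),\qquad\boldsymbol\Delta=\tau_0(i_1\mathbf Q)^{-1}{\rm E}\{\mathbf X_1r'(V)\}.$$
*Hence the pooled estimator is efficient if $n\sigma^2\to0$. When $\boldsymbol\Delta\ne\mathbf 0$, this condition is also necessary.*

The first component of ${\rm E}\{\mathbf X_1r'(V)\}$ is $-{\rm E}\{(g'/g)(Y_2)\}$, so $\boldsymbol\Delta\neq\mathbf 0$ if, for example, $g'>0$ on $\mathcal Y$. The two estimators are then efficient on opposite sides of the same threshold, and neither is efficient at it.

### 2.3 Bias correction

Put $\widehat r(v)=\int\widehat\sigma^{-1}\varphi\{(y-v)/\widehat\sigma\}\,{\rm d}\widehat R_{\widehat{\boldsymbol\theta}}(y)$, and let $\widehat B$ be (1) with $\widehat r$ in place of $r$. Define
$$\widehat{\boldsymbol\theta}_{\rm c}=\begin{cases}\big(\widehat{\boldsymbol\beta},\ \widehat\sigma\exp\{\widehat B/(i_2n\widehat\sigma)\}\big),&\widetilde\sigma>n^{-3/5},\\ \check{\boldsymbol\theta},&\widetilde\sigma\le n^{-3/5}.\end{cases}$$

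**Theorem 3 (Efficiency at every rate)** *Under Conditions 1–4, $\widehat{\boldsymbol\vartheta}_{\rm c}=\mathbf I_n^{-1}\mathbf W_n+o_p(n^{-1/2})$, however fast or slowly $\sigma$ tends to zero.*

## 3 PREDICTION IN THE SHIFTED POPULATION

The profile predictor of Huang et al. (2024) is
$$\widehat Y(\mathbf x)=\frac{\int yf(y\mid\mathbf x;\widehat{\boldsymbol\theta})\,{\rm d}\widehat R_{\widehat{\boldsymbol\theta}}(y)}{\int f(y\mid\mathbf x;\widehat{\boldsymbol\theta})\,{\rm d}\widehat R_{\widehat{\boldsymbol\theta}}(y)}.$$
The plug-in predictor $\widetilde Y$ replaces $\widehat{\boldsymbol\theta}$ by $\widetilde{\boldsymbol\theta}$ and $\widehat G_{\widehat{\boldsymbol\theta}}$ by the empirical law of the $\mathbf X_{1i}$. The pooled predictor is $\check Y(\mathbf x)=\check{\boldsymbol\beta}^{\rm T}\mathbf x$.

Let $G_2$ be the law of $\mathbf X_2$ and $\mu(\mathbf x)={\rm E}(Y_2\mid\mathbf X_2=\mathbf x)$. Fix a nonzero Lipschitz weight $\chi\ge0$ with compact support in $\{f_2>0\}$. The excess weighted mean squared prediction error of a rule $Y^*$ is
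$$\mathcal E(Y^*)=\int\chi(\boldsymbol\beta_0^{\rm T}\mathbf x)\{Y^*(\mathbf x)-\mu(\mathbf x)\}^2\,{\rm d}G_2(\mathbf x).$$
With $z$ evaluated at $\tau_0$, define
$$A_{\rm pr}=\frac1{2\pi}\iint\frac{\chi\,t'^2}{1-zt^2}\,{\rm d}\omega\,{\rm d}v,\qquad A_{\rm pl}=\frac1{2\pi}\iint\chi\,t'^2\Big(1+\frac{zt^2}{1-z}\Big){\rm d}\omega\,{\rm d}v,$$
$$A_{\rm po}={\rm E}\big[\chi(V)r(V)\{\boldsymbol\Delta^{\rm T}\mathbf X_1-r'(V)/r(V)\}^2\big].$$

**Theorem 4 (Excess risks)** *Under Conditions 1–4, if $n\sigma/\log n\to\infty$, then*
$$\mathcal E(\widehat Y)=\frac\sigma{n_2}\{A_{\rm pr}+o_p(1)\},\qquad\mathcal E(\widetilde Y)=\frac\sigma{n_2}\{A_{\rm pl}+o_p(1)\},\qquad\mathcal E(\check Y)=\sigma^4A_{\rm po}+o_p(\sigma^4+\sigma/n),$$
*and $0<A_{\rm pr}<A_{\rm pl}$. In particular, if $n_2\sigma^3\to c\in[0,\infty)$, then $\mathcal E(\check Y)/\mathcal E(\widehat Y)\to cA_{\rm po}/A_{\rm pr}$ in probability.*

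Thus integration improves on the plug-in rule, but ignoring the shift is better still when $cA_{\rm po}<A_{\rm pr}$. The next result shows that the constant $A_{\rm pr}$ is a price of leaving $G_1$ and $F_2$ unrestricted. Let $\mathcal P_\epsilon$ consist of the prior probability shift models with parameter $(\boldsymbol\beta_0,\sigma)$ whose two nuisance distributions have densities in $[1-\epsilon,1+\epsilon]$ relative to $G_1$ and $F_2$.

**Theorem 5 (Local minimax bound)** *Under Conditions 1–4, if $n\sigma\to\infty$, then for every $\epsilon\in(0,1)$,*
$$\liminf_{n\to\infty}\frac{n_2}\sigma\inf_{Y^*}\sup_{P\in\mathcal P_\epsilon}{\rm E}_P\{\mathcal E_P(Y^*)\}\ge A_{\rm pr}.$$
*Here $\mathcal E_P$ is the excess risk under $P$, and the infimum is over all predictors built from $\mathcal D_1\cup\mathcal D_2$.*

## 4 THE NORMAL LINEAR MODEL

For normal errors, $i_2=2$ and $t(\omega)^2=e^{-\omega^2}$. Write ${\rm Li}_{3/2}(z)=\sum_{l\ge1}z^l/l^{3/2}$. Termwise integration gives
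$$B=\frac1{4\sqrt\pi}\int{\rm Li}_{3/2}(z)\,{\rm d}v,\qquad A_{\rm pr}=\frac1{4\sqrt\pi}\int\chi\frac{{\rm Li}_{3/2}(z)}z\,{\rm d}v,\qquad A_{\rm pl}=\frac1{4\sqrt\pi}\int\chi\Big\{1+\frac{2^{-3/2}z}{1-z}\Big\}{\rm d}v .$$
By (2), $\widehat\sigma^2$ has leading relative bias $-B/(n\sigma)$, as if $B/\sigma$ additional regression coefficients had been fitted. The factor ${\rm Li}_{3/2}(z)/z$ never exceeds ${\rm Li}_{3/2}(1)\approx2.61$, whereas its plug-in counterpart diverges as $z\to1$.

In this model the theorems apply to the global maximizers. Write $\log f=\boldsymbol\xi^{\rm T}(\mathbf xy,y^2)-A(\boldsymbol\xi,\mathbf x)$ in natural parameters, with $A$ convex in $\boldsymbol\xi$, and set $p_j\propto\exp\{u_j+A(\boldsymbol\xi,\mathbf X_j)\}$. Then $\ell$ is a linear function of $(\boldsymbol\xi,\mathbf u)$ minus
$$\sum_i\log\sum_j\exp\{\boldsymbol\xi^{\rm T}(\mathbf X_jY_{2i},Y_{2i}^2)+u_j\}+n_1\log\sum_j\exp\{u_j+A(\boldsymbol\xi,\mathbf X_j)\},$$
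which is jointly convex. Hence $\ell_{\rm pr}$, like the two regression log-likelihoods, is concave in $\boldsymbol\xi$. The proofs show that all maximizers over $\Theta$ are interior with probability tending to one, so they are exactly the global maximizers.

## 5 DISCUSSION

With small noise, the profile likelihood incurs two losses of different kinds. Its bias in estimating $\sigma$ is removable by Theorem 3. Its excess prediction risk cannot be reduced uniformly over the unrestricted model, by Theorem 5. Pooling does better at small $n\sigma^3$ because the true density ratio is smooth, and the likelihood makes no use of this.

Our results are asymptotic, and we report no simulations. We have not analyzed the uncorrected profile estimator when $n\sigma=O(\log n)$. Unbounded covariates or density ratios, prediction at the edge of $\mathcal Y$, and the behavior of the smooth test of Huang et al. (2024) also remain open.

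## SUPPLEMENTARY MATERIALS

### S1 Notation and preliminary bounds

Constants in $C$ and $O(\cdot)$ are nonrandom and free of $n$. Write $v=\boldsymbol\beta_0^{\rm T}\mathbf x$, $V_j=\boldsymbol\beta_0^{\rm T}\mathbf X_j$ and $\varepsilon=(y-v)/\sigma$. Let $S_j$ indicate membership in $\mathcal D_2$. For a vector function or measure, the corresponding plain letter denotes its first component; in particular $m=g$. Functions are identified with the measures that have them as densities.

A *kernel* is a real Schwartz function $k$, with transform $\hat k(\omega)=\int e^{{\rm i}\omega u}k(u)\,{\rm d}u$. Put
$$T_kM(v)=\sigma^{-1}\int k\{(y-v)/\sigma\}\,M({\rm d}y),\qquad T=T_\varphi .$$
The kernels $k_1=-\varphi'$, $k_2=-(u\varphi)'$ and $k_3=u\varphi$ integrate to zero. Moreover, $\hat k_1$ is odd, $\hat k_2=\omega t'$ and $|\hat k_3|=|t'|$. If $f^{\boldsymbol\vartheta}$ is the regression density and $\nabla$ is differentiation in $\boldsymbol\vartheta$, then $\nabla f^{\mathbf 0}=\sigma^{-1}(k_1(\varepsilon)\mathbf x,\,k_2(\varepsilon))$.

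Define
$$f_1=Tg,\quad r_\sigma=f_2/f_1,\quad\rho=Tr_\sigma,\quad w=1-\tau+\tau\rho,\quad\kappa=f_2/f_1^2,\quad\boldsymbol\lambda=\tau\mathbf m/w .$$
The second population has density $r_\sigma(y)$ relative to the first, and ${\rm d}G_2/{\rm d}G_1=\rho(v)$. For small $\sigma$, $f_1$ is bounded away from zero near $\mathcal Y$. All six functions are therefore *regular*, meaning bounded and Lipschitz uniformly in $n$. The differences $f_1-g$, $r_\sigma-r$, $\rho-r$ and $\kappa\lambda-z$ are uniformly $O(\sigma)$. Also $z\le\bar z$ for a constant $\bar z<1$, and
$$n_1z=n_2r(1-z).\tag{3}$$

Partition the line into cells $J$ of length $\sigma$. For a measure $M$ and a function $h$, set
$$[M]_J=\sigma^{-1}\sup\{|M(J')|:J'\subset J\text{ an interval}\},\qquad\langle h\rangle_J=\sup_J|h|+\sigma\,{\rm Lip}(h;J).$$
Let $\|M\|_\infty=\sup_J[M]_J$ and $\|M\|_2=(\sigma\sum_J[M]_J^2)^{1/2}$, and define $\langle h\rangle_\infty$ and $\langle h\rangle_2$ in the same way. Then $\|h\|_2\le\|h\|_{L^2}\le\langle h\rangle_2$. Integration by parts within each cell gives
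$$[hM]_J\le\langle h\rangle_J[M]_J,\qquad\Big|\int h\,{\rm d}M\Big|\le\langle h\rangle_2\|M\|_2 .\tag{4}$$
Apply the cellwise bound to $k\{(y-v)/\sigma\}$, to its derivative, and to $\{h(y)-h(v)\}\varphi\{(y-v)/\sigma\}$. Young's inequality for sequences then gives, for $q\in\{2,\infty\}$ and regular $h$,
$$\langle T_kM\rangle_q\le C\|M\|_q,\qquad\|T(hM)-hTM\|_{L^2}\le C\sigma\|M\|_2 .\tag{5}$$
If $\int k=0$, then $\bar k(u)=\int_{-\infty}^uk$ is a kernel. For $h=r_\sigma$ or $h=\mathbf m$ it follows that
$$T_kh=-\sigma T_{\bar k}h',\qquad\langle T_kh\rangle_q=O(\sigma).\tag{6}$$

With $\mathsf d_x$ denoting a unit mass at $x$, introduce
$$G^o=\frac1n\sum_j\frac{\mathsf d_{\mathbf X_j}}{w(V_j)},\quad R^o=\frac1{n_2}\sum_i\frac{\mathsf d_{Y_{2i}}}{f_1(Y_{2i})},\quad\mathbf M_0=\frac1n\sum_j\frac{\mathbf X_j\mathsf d_{V_j}}{w(V_j)}-\mathbf m,\quad N_0=R^o-r_\sigma .$$
Both $\mathbf M_0$ and $N_0$ have mean zero. Put $\delta=\|\mathbf M_0\|_\infty+\|N_0\|_\infty$ and $\gamma=\|\mathbf M_0\|_2+\|N_0\|_2$.

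**Lemma 1** *If $\delta_n\to0$, then $\delta=O_p(\delta_n)$ and $\gamma=O_p\{(n\sigma)^{-1/2}\}$.*

*Proof.* Each component is a centered sum of independent atoms of size $O(1/n)$, whose locations have bounded densities on a fixed compact set. Treat positive and negative weights separately. Bernstein's inequality and a union bound give $O_p(\sigma\delta_n)$ uniformly over intervals of length at most $2\sigma$ with endpoints in $n^{-1}\mathbb Z$. Bracketing extends this to all subintervals of cells, with error $O(1/n)$.

Symmetrization, followed by Doob's inequality with the atoms ordered by location, gives ${\rm E}([\mathbf M_0]_J^2+[N_0]_J^2)\le C/(n\sigma)$. Only $O(1/\sigma)$ cells contribute. ∎

### S2 The profiled weights

Lemmas 2–4 are deterministic. They hold whenever $\delta$, $\sigma$ and $\eta$ are below a small constant.

**Lemma 2** *For $\boldsymbol\vartheta\in\Theta$, we have $\widehat G_{\boldsymbol\theta}=a_{\boldsymbol\vartheta}G^o$ and $\widehat R_{\boldsymbol\theta}=b_{\boldsymbol\vartheta}R^o$, where at every atom*
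$$|a_{\mathbf 0}-1|+|b_{\mathbf 0}-1|\le C\delta,\qquad|a_{\boldsymbol\vartheta}-a_{\mathbf 0}|+|b_{\boldsymbol\vartheta}-b_{\mathbf 0}|\le C\|\boldsymbol\vartheta\| .$$

*Proof.* With $p_j=a(\mathbf X_j)/\{nw(V_j)\}$, the fixed-point equations of Huang et al. (2024) read
$$b(y)=\frac{f_1(y)}{\int f^{\boldsymbol\vartheta}a\,{\rm d}G^o},\qquad a(\mathbf x)=\frac{w(v)}{1-\tau+\tau q(\mathbf x)},\qquad q(\mathbf x)=\int f^{\boldsymbol\vartheta}b\,{\rm d}R^o .\tag{7}$$
Clearing the denominator in the second equation and summing over $j$ shows that any positive solution has $\sum p_j=1$. Such a solution is a stationary point of $\ell(\boldsymbol\theta,\mathbf p/\sum p_j)$, which is strictly concave in $\log\mathbf p$ modulo constants. It is therefore the maximizer.

For $\|\boldsymbol\vartheta\|\le1$, the density $f^{\boldsymbol\vartheta}$ and its first three derivatives are bounded by $H=C\sigma^{-1}(1+|\varepsilon|)^{-3}$. Each cell has mass $O(\sigma)$ under $R^o$ and under the index image of $G^o$, so
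$$\sup_y\int(1+|\varepsilon|)H\,{\rm d}G^o+\sup_{\mathbf x}\int(1+|\varepsilon|)H\,{\rm d}R^o\le C.\tag{8}$$

On the ball $\max|\log a|\le1$, the denominator of $b$ is at least $e^{-1}(f_1-C\delta-C\eta)$. Hence $b\le C$ on $\mathcal Y$, and $q\le C$. In the coordinates $\log a$, the map $a\mapsto b\mapsto a$ has a nonnegative Jacobian with row sums $\tau q/(1-\tau+\tau q)$. These are bounded by a constant below one.

At $\boldsymbol\vartheta=\mathbf 0$ and $a=1$, (5) gives $b=1+O(\delta)$ and $q=\rho+O(\delta)$, so the center of the ball moves by $O(\delta)$. By (8), changing the parameter from $\mathbf 0$ to $\boldsymbol\vartheta$ changes the map by $O(\|\boldsymbol\vartheta\|)$. The map is thus a contraction of the ball into itself, and its fixed point obeys the stated bounds. ∎

The fixed point is smooth in $\boldsymbol\vartheta$ by the implicit function theorem, so
$$n^{-1}\nabla\ell_{\rm pr}=\frac1n\sum_j\nabla\log f^{\boldsymbol\vartheta}(Y_j\mid\mathbf X_j)-\mathbf U(\boldsymbol\vartheta),\qquad\mathbf U(\boldsymbol\vartheta)=\tau\iint\nabla f^{\boldsymbol\vartheta}a_{\boldsymbol\vartheta}b_{\boldsymbol\vartheta}\,{\rm d}G^o{\rm d}R^o .\tag{9}$$

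**Lemma 3** *On $\Theta$, $\|\mathbf U(\boldsymbol\vartheta)-\mathbf U(\mathbf 0)\|\le C\|\boldsymbol\vartheta\|(\delta+\sigma+\|\boldsymbol\vartheta\|)$.*

*Proof.* By Lemma 2 and (8), up to an error of the stated size the difference equals
$$\tau\iint\{\nabla^2f^{\mathbf 0}\boldsymbol\vartheta+(a_{\boldsymbol\vartheta}-a_{\mathbf 0})\nabla f^{\mathbf 0}+(b_{\boldsymbol\vartheta}-b_{\mathbf 0})\nabla f^{\mathbf 0}\}\,{\rm d}G^o{\rm d}R^o .$$
Each entry of $\nabla f^{\mathbf 0}$ and $\nabla^2f^{\mathbf 0}$ is a bounded function of $\mathbf x$ times $\sigma^{-1}k(\varepsilon)$, with $\int k=0$. In the first two terms, integrate first over $y$ and use $T_k(r_\sigma+N_0)=O(\sigma+\delta)$, which follows from (5) and (6). In the third, integrate first over $\mathbf x$ and use the same bound for $\mathbf m+\mathbf M_0$. ∎

### S3 Linearization and quadratic forms

At the true parameter, $a_{\mathbf 0}$ depends on $\mathbf x$ only through $v$. Set $\mathbf M=a_{\mathbf 0}(\mathbf m+\mathbf M_0)-\mathbf m$, $N=b_{\mathbf 0}R^o-r_\sigma$, and
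$$L=\sum_{l\ge0}\{T^{2l}(z^lN_0)-T^{2l+1}(z^l\kappa M_0)\}.$$

**Lemma 4** *We have $\|L\|_2\le C\gamma$ and*
$$\|N-L\|_2+\|\mathbf M-\mathbf M_0+\boldsymbol\lambda\,TL\|_2\le C(\delta+\sigma)\gamma .$$

*Proof.* Remainders in this proof are measured in $\|\cdot\|_2$. The operator $T$ contracts $L^2$, and $\langle z^l\rangle_\infty\le C(l+1)\bar z^{\,l}$. With (4) and (5), this bounds $L$.

Equations (7) give $a_{\mathbf 0}=(1+\tau TN/w)^{-1}$ and $b_{\mathbf 0}=(1+TM/f_1)^{-1}$. Lemma 2 and the positivity of $G^o$ and $R^o$ give $\|M\|_\infty+\|N\|_\infty\le C\delta$. Hence $\langle TM\rangle_\infty+\langle TN\rangle_\infty\le C\delta$.

Write $\mathbf M=\mathbf M_0+(a_{\mathbf 0}-1)\mathbf m+(a_{\mathbf 0}-1)\mathbf M_0$. The last term is $O(\delta\|N\|_2)$ by (4), because $\langle a_{\mathbf 0}-1\rangle_J\le C\langle TN\rangle_J$. Expand the middle term to first order, and treat $N$ in the same way on the cells meeting $\mathcal Y$. This gives
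$$\mathbf M=\mathbf M_0-\boldsymbol\lambda\,TN+O(\delta\|N\|_2),\qquad N=N_0-\kappa\,TM+O(\delta\|M\|_2).\tag{10}$$
Substituting the first relation into the second and using (5) and $\kappa\lambda=z+O(\sigma)$, we obtain
$$(1-zT^2)N=N_0-T(\kappa M_0)+O\{(\delta+\sigma)(\gamma+\|N\|_2)\}.$$
Telescoping (5) gives $\|zT^lD-T^l(zD)\|_{L^2}\le Cl\sigma\|D\|_2$ for any measure $D$. Summing over the series for $L$ yields
$$(1-zT^2)L=N_0-T(\kappa M_0)+O(\sigma\gamma).$$

Suppose $(1-zT^2)D=D^*$ with $\|D\|_2<\infty$. Then $h=zT^2D$ satisfies $h=zT^2D^*+zT^2h$, so $\|h\|_{L^2}\le C\|D^*\|_2/(1-\bar z)$ and $\|D\|_2\le C\|D^*\|_2$. Apply this to $D=N-L$ and absorb the term in $\|N\|_2$. This proves the bound for $N$, and (10) gives the bound for $\mathbf M$. ∎

**Lemma 5** *Suppose $n\sigma\to\infty$. For kernels $k,k_*$ and a regular function $\psi$,*
$$\int\psi\,T_kL\,T_{k_*}L\,{\rm d}v=\frac1{2\pi n_2\sigma}\int_{\mathcal Y}\!\int\frac{\psi r}g\,\frac{\hat k\,\overline{\hat k_*}}{1-zt^2}\,{\rm d}\omega\,{\rm d}v+O_p(n^{-1}\sigma^{-1/2}),\tag{11}$$
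$$\int T_kL\,{\rm d}\mathbf M_0=O_p(n^{-1}\sigma^{-1/2}).\tag{12}$$

*Proof.* Let $\Gamma_z$ have transform $\hat k/(1-zt^2)$. Both $\Gamma_z$ and $\partial_z\Gamma_z$ are Schwartz functions, uniformly for $0\le z\le\bar z$. We have $T_kL=n_2^{-1}\sum_j(\Lambda_j-{\rm E}\Lambda_j)$, where
$$\Lambda_j(v)=\frac{S_j}{\sigma f_1(Y_j)}\Gamma_{z(Y_j)}\Big(\frac{Y_j-v}\sigma\Big)-\frac{\tau\kappa(V_j)}{\sigma w(V_j)}(\varphi*\Gamma_{z(V_j)})\Big(\frac{V_j-v}\sigma\Big).$$
These functions satisfy $|\Lambda_j|\le C/\sigma$, $\|\Lambda_j\|_{L^1}\le C$ and $\sup_v{\rm E}|\Lambda_j(v)|\le C$. Define $\Lambda_j^*$ in the same way from $k_*$.

The left sides of (11) and (12) are $n_2^{-2}$ and $(nn_2)^{-1}$ times the doubly centered sums over $(i,j)$ of
$$h_{ij}=\int\psi\Lambda_i\Lambda_j^*\,{\rm d}v\qquad\text{and}\qquad h_{ij}=\Lambda_i(V_j)\mathbf X_j/w(V_j),$$
respectively. In both cases $|h_{ij}|\le C/\sigma$, and ${\rm E}|h_{ij}|\le C$ when the two arguments are independent.

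Centered terms for distinct unordered pairs are uncorrelated, so the off-diagonal sum has mean zero and variance $O(n^2/\sigma)$. The diagonal sum has variance $O(n/\sigma^2)=O(n^2/\sigma)$ and mean $\sum_j{\rm E}h_{jj}+O(n)$. It remains to compute $\sum_j{\rm E}h_{jj}$ to within $O(n)$.

Evaluate the slowly varying factors $\psi$, $z$, $w$ and $\kappa$ at $Y_j$ if $S_j=1$, and at $V_j$ if $S_j=0$. On $\mathcal Y$, replace $f_1$ by $g$ and $\tau\kappa/w$ by $z/g$. For $S_j=1$, the pair $(Y_j,\varepsilon_j)$ has density
$$r_\sigma(y)g(y-\sigma\varepsilon)\varphi(\varepsilon)=\{r(y)g(y)+O(\sigma+\sigma|\varepsilon|)\}\varphi(\varepsilon),\qquad y\in\mathcal Y,$$
and weighting by $\mathbf X_j$ replaces $g$ by $\mathbf m$. By the Lipschitz bounds and rapid decay, each replacement changes ${\rm E}h_{jj}$ by $O(1)$.

For (11), use Parseval's identity and $\int|1-zte^{{\rm i}\omega\varepsilon}|^2\varphi(\varepsilon)\,{\rm d}\varepsilon=1-2zt^2+z^2t^2$. The sum becomes
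$$\frac1{2\pi\sigma}\int_{\mathcal Y}\!\int\frac\psi g\,\frac{\hat k\,\overline{\hat k_*}}{(1-zt^2)^2}\{n_2r(1-2zt^2+z^2t^2)+n_1z^2t^2\}\,{\rm d}\omega\,{\rm d}v .$$
By (3), the expression in braces equals $n_2r(1-zt^2)$.

For (12), use $\int\Gamma_z\varphi=(\varphi*\Gamma_z)(0)$. The sum becomes
$$\frac1\sigma\int_{\mathcal Y}\frac{\mathbf m}{gw}(\varphi*\Gamma_z)(0)\{n_2r(1-z)-n_1z\}\,{\rm d}v,$$
which vanishes by (3). ∎

### S4 Proofs of Theorems 1–3

Since $r_\sigma(v+\sigma\varepsilon)=r(v)+O(\sigma+\sigma|\varepsilon|)$, the average expected Hessian of $\log f^{\boldsymbol\vartheta}$ at zero is $-\mathbf I_n+O(\sigma)$. For the same reason, Lyapunov's theorem shows that $n^{1/2}\mathbf W_n$ converges in law to $N(\mathbf 0,\mathbf I)$. When $G_1$ and $F_2$ are known, the score in $\mathcal D_2$ is $\mathbf s-{\rm E}(\mathbf s\mid Y)$, and ${\rm E}(\mathbf s\mid Y)=O(\sigma)$ by (6). This verifies the information claim in Section 2.2.

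Put $\mathbf u_n=\tau{\rm E}\,\mathbf s(Y_2,\mathbf X_2)$. Condition 1 bounds the third derivatives of $\log f^{\boldsymbol\vartheta}$ by a polynomial in $|\varepsilon|$. Hence, with probability tending to one, uniformly on $\Theta$,
$$\frac1n\sum_j\nabla\log f^{\boldsymbol\vartheta}(Y_j\mid\mathbf X_j)=\mathbf W_n+\mathbf u_n-\{\mathbf I_n+O_p(n^{-1/2}+\sigma)\}\boldsymbol\vartheta+O(\|\boldsymbol\vartheta\|^2).\tag{13}$$

*Proof of Theorem 1.* We have
$$\mathbf U(\mathbf 0)=\tau\Big(\int T_{k_1}(r_\sigma+N)\,{\rm d}(\mathbf m+\mathbf M),\ \int T_{k_2}(r_\sigma+N)\,{\rm d}(g+M)\Big).$$
The terms free of $N$ and $\mathbf M$ give $\mathbf u_n$. The linear terms are $\int T_kr_\sigma\,{\rm d}\mathbf M$ and $\int T_{k(-\cdot)}\mathbf m\,{\rm d}N$. They are $O(\sigma\gamma)$ by (4), (6) and Lemma 4. For the bilinear terms, Lemma 4 gives
$$\int T_kN\,{\rm d}\mathbf M=\int T_kL\,{\rm d}\mathbf M_0-\int\boldsymbol\lambda\,T_kL\,TL\,{\rm d}v+O\{(\delta+\sigma)\gamma^2\}.$$

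Apply Lemma 5. For $k=k_1$, the main term vanishes because $\hat k_1t$ is odd. For $k=k_2$, we have $\lambda r/g=z+O(\sigma)$, so the contribution to $\mathbf U(\mathbf 0)$ is
$$-\frac1{2\pi n\sigma}\iint\frac{z\,\omega tt'}{1-zt^2}\,{\rm d}\omega\,{\rm d}v=\frac1{4\pi n\sigma}\iint\omega\,\partial_\omega\log(1-zt^2)\,{\rm d}\omega\,{\rm d}v=\frac{B_n}{n\sigma}.$$
By Lemma 1, therefore,
$$\mathbf U(\mathbf 0)=\mathbf u_n+B_n\mathbf e/(n\sigma)+O_p(\alpha_n\zeta_n).$$

Let $\boldsymbol\vartheta^*=O_p(\zeta_n)$ be the sum of the two main terms in (2). Combining the last display with (9), (13) and Lemma 3 gives, uniformly on $\Theta$,
$$n^{-1}\nabla\ell_{\rm pr}=-\mathbf I_n(\boldsymbol\vartheta-\boldsymbol\vartheta^*)+O_p(\alpha_n)(\zeta_n+\|\boldsymbol\vartheta\|)+O(\|\boldsymbol\vartheta\|^2).\tag{14}$$
For small $\eta$, the outward radial derivative is negative on the boundary of $\Theta$ with probability tending to one. Every maximizer is then an interior stationary point. At such a point, (14) first gives $\boldsymbol\vartheta=O_p(\zeta_n)$. Since $\zeta_n=O(\alpha_n)$, it then gives (2).

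The limits of the estimator follow from (2). For necessity in (i), pass to a subsequence along which $n\sigma^2$ has a finite limit. In case (ii), (14) also places the maximizer under $\varsigma=\sigma$ within $O_p(n^{-1/2})$ of zero. Integrating (14) and using that $\mathbf I$ is block diagonal shows that the likelihood ratio statistic is $ni_2(\mathbf e^{\rm T}\boldsymbol\vartheta^*)^2+o_p(1)$. ∎

*Proof of Theorem 2.* Since $f_1'=Tg'\to g'$ in $L^2$, we have $r_\sigma'\to r'$ in $L^2$. Therefore
$$T_kr_\sigma'\to r'\int k\quad\text{in }L^2.\tag{15}$$
By (6), $T_{k_1}r_\sigma=\sigma Tr_\sigma'$ and $T_{k_2}r_\sigma=\sigma T_{k_3}r_\sigma'$. Hence $\mathbf u_n=\sigma\tau_0(\int\mathbf mr',0)+o(\sigma)$. The argument following (14), applied to (13), proves the theorem. Applied to $\mathcal D_1$ alone, it gives $\widetilde{\boldsymbol\vartheta}=O_p(n^{-1/2})$. ∎

*Proof of Theorem 3.* Suppose first that $\sigma\ge n^{-3/5}/2$. By Lemma 2 and (8), $\widehat r\le C$ with probability tending to one. Also
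$$\|\widehat r-r\|_{L^1}\le\|\widehat r-TR^o\|_{L^1}+\|TN_0\|_{L^1}+\|\rho-r\|_{L^1}=O(\|\widehat{\boldsymbol\vartheta}\|+\delta+\sigma),$$
because $R^o$ has bounded mass and $N_0$ has bounded support. The inner integral in (1) is Lipschitz in $z$ on compact subsets of $[0,1)$. Consequently
$$\widehat B/(n\widehat\sigma)=\{B_n+O_p(\alpha_n)\}/(n\sigma).$$
The first branch of $\widehat{\boldsymbol\theta}_{\rm c}$ thus has error $\mathbf I_n^{-1}\mathbf W_n+O_p(\alpha_n\zeta_n)$, and $n^{1/2}\alpha_n\zeta_n\to0$ in this range.

If $\sigma\le2n^{-3/5}$, the second branch has the required expansion by Theorem 2. Since $\widetilde\sigma/\sigma\to1$ in probability, the chance of selecting a branch outside its range tends to zero. ∎

### S5 Proof of Theorem 4

We have $\mu(\mathbf x)=v+\sigma T_{k_3}r_\sigma/\rho$, and $\rho$ is bounded away from zero on the support of $\chi$. By Lemma 2 and (8), uniformly there,
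$$\frac{\widehat Y(\mathbf x)-v}\sigma=\frac{T_{k_3}r_\sigma+T_{k_3}N}{\rho+TN}+O(\|\widehat{\boldsymbol\vartheta}\|).$$
Here $\widehat{\boldsymbol\vartheta}=O_p(\zeta_n)=o_p\{(n\sigma)^{-1/2}\}$, $TN=O(\delta)$ and $T_{k_3}r_\sigma=O(\sigma)$. Lemma 4 therefore gives
$$(\widehat Y-\mu)/\sigma=T_{k_3}L/r+o_p\{(n\sigma)^{-1/2}\}\quad\text{in }L^2(\chi\,{\rm d}G_2).$$
Under $G_2$, the index has density $f_2+O(\sigma)$. Applying (11) with $k=k_*=k_3$ and $\psi=\chi f_2/r^2$ yields $A_{\rm pr}$.

For the plug-in predictor, estimating $\boldsymbol\theta$ likewise contributes only $O_p(n^{-1/2})$ to $(\widetilde Y-\mu)/\sigma$. Let $\widetilde M$ be the centered empirical law of the index in $\mathcal D_1$, which obeys the bounds of Lemma 1. The analog of $b_{\mathbf 0}$ is $(1+T\widetilde M/f_1)^{-1}$, so the expansion leading to (10) replaces $L$ by $N_0-T(\kappa\widetilde M)$. The proof of (11) applies with
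$$\Lambda_j(v)=\frac{S_j}{\sigma f_1(Y_j)}k_3\Big(\frac{Y_j-v}\sigma\Big)-\frac{(1-S_j)n_2\kappa(V_j)}{\sigma n_1}(\varphi*k_3)\Big(\frac{V_j-v}\sigma\Big).$$
The integrand of the diagonal sum is now $(\psi/g)t'^2(n_2r+n_2^2r^2t^2/n_1)$. By (3), this yields $A_{\rm pl}$. The strict inequality follows from
$$\frac1{1-zt^2}=1+\frac{zt^2}{1-zt^2}<1+\frac{zt^2}{1-z}\qquad(z>0,\ 0<t^2<1).$$

Finally, $\int\bar k_3=-1$, so (6) and (15) give $T_{k_3}r_\sigma/\sigma\to r'$ in $L^2$. By Theorem 2,
$$\check Y-\mu=\sigma^2(\boldsymbol\Delta^{\rm T}\mathbf x-r'/r)+o_p(\sigma^2)+O_p(\sigma n^{-1/2})\quad\text{in }L^2(\chi\,{\rm d}G_2).$$
Squaring completes the proof, since $\sigma^3n^{-1/2}+\sigma^2/n=o(\sigma^4+\sigma/n)$. ∎

### S6 Proof of Theorem 5

We use the van Trees inequality (Gill and Levit, 1995). Suppose a scalar parameter $h$ of a regular model with information $I(h)$ has a smooth prior on a compact interval, vanishing at the endpoints, with information $I_\pi$. Then every estimator of a smooth function $\xi(h)$ has Bayes quadratic risk at least $({\rm E}\xi')^2/({\rm E}I+I_\pi)$.

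Fix $K,\Omega>0$. Partition the line into blocks $J=[y_J,y_J+K\sigma)$, and keep those that meet the support of $\chi$. For $l=(J,\omega)$, with $\omega$ a positive multiple of $\pi/K$ not exceeding $\Omega$, put
$$C_l(y)=\sqrt2\cos\{\omega(y-y_J)/\sigma\}1_J(y),\qquad D_l(y)=\sqrt2\sin\{\omega(y-y_J)/\sigma\}1_J(y).$$
Tilt the first population by $e^{\psi_1(v)}$ and the second by $e^{\psi_1(v)+\psi_2(y)}$, where
$$\psi_1=-\sum_lh_lz(y_J)t(\omega)C_l,\qquad\psi_2=\sum_lh_lC_l .$$
This preserves both the regression model and prior probability shift.

Give the $h_l$ independent priors with density $a^{-1}\cos^2\{\pi h/(2a)\}$ on $[-a,a]$, where $a=(n\sigma)^{-1/4}$. Then $I_\pi=\pi^2/a^2=o(n\sigma)$. Each block carries a bounded number of coefficients, so the tilts are uniformly $1+o(1)$, and the models eventually lie in $\mathcal P_\epsilon$.

The information for $h_l$ is at most
$$n_1{\rm E}_1\{ztC_l(v)\}^2+n_2{\rm E}_2\{C_l(y)-ztC_l(v)\}^2,$$
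where ${\rm E}_k$ refers to the tilted population $k$, $z=z(y_J)$ and $t=t(\omega)$. Since $\int_0^K{\rm pr}(u+\varepsilon\notin[0,K])\,{\rm d}u\le{\rm E}|\varepsilon|$ for $\varepsilon\sim\varphi$, we have $\int C_lTC_l=K\sigma\{t+O(K^{-1})\}$. By (3), the information is therefore at most
$$K\sigma n_2f_2(y_J)\{1-zt^2+O(K^{-1})+o(1)\},$$
uniformly in $l$ and in the coefficients.

The optimal predictor $\mu_h$ in the tilted model depends only on $v$. Let
$$\xi_l=(K\sigma^2)^{-1}\int D_l(v)\{\mu_h(v)-v\}\,{\rm d}v .$$
We have $\partial\mu_h(v)/\partial h_l=\sigma\,{\rm cov}\{\varepsilon,C_l(v+\sigma\varepsilon)\mid v\}$. The conditional law of $\varepsilon$ tends to $\varphi$ in $L^1\{(1+|\varepsilon|)\,{\rm d}\varepsilon\}$, uniformly over the retained blocks. Also
$$\int\varepsilon\cos\{\omega(u+\varepsilon)\}\varphi(\varepsilon)\,{\rm d}\varepsilon=t'(\omega)\sin(\omega u).$$
Bounding the effect of the block edges by ${\rm E}\varepsilon^2$ as above, we find
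$$\partial\xi_l/\partial h_l=t'(\omega)+O(K^{-1})+o(1).$$

The law of the covariates given the index is the same in all these models. By Jensen's inequality, we may therefore assume that $Y^*$ depends only on $v$. Define $\xi_l^*$ from $Y^*$ as $\xi_l$ is defined from $\mu_h$. Bessel's inequality in each block gives
$$\mathcal E_P(Y^*)\ge\{1+o(1)\}K\sigma^3\sum_l\Big(\inf_J\chi\Big)f_2(y_J)(\xi_l^*-\xi_l)^2 .$$
Apply the van Trees inequality to each $h_l$, conditionally on the other coefficients. The Bayes risk, multiplied by $n_2/\sigma$, is at least
$$\sum_JK\sigma\Big(\inf_J\chi\Big)\frac1K\sum_\omega\Big\{\frac{t'(\omega)^2}{1-z(y_J)t(\omega)^2}+O(K^{-1})+o(1)\Big\}.$$
Let $n\to\infty$, then $K\to\infty$, and then $\Omega\to\infty$. The Riemann sums converge to $A_{\rm pr}$. ∎

## REFERENCES

Cattaneo, M. D. and Jansson, M. (2018). Kernel-based semiparametric estimators: small bandwidth asymptotics and bootstrap consistency. *Econometrica*, 86, 955–995.

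Chen, H. Y., Rader, D. E. and Li, M. (2015). Likelihood inferences on semiparametric odds ratio model. *Journal of the American Statistical Association*, 110, 1125–1135.

Dou, Z., Kotekal, S., Xu, Z. and Zhou, H. H. (2024). From optimal score matching to optimal sampling. arXiv:2409.07032.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 59–79.

Harchaoui, Z., Liu, L. and Pal, S. (2020). Asymptotics of discrete Schrödinger bridges via chaos decomposition. arXiv:2011.08963.

Huang, M.-Y., Qin, J. and Huang, C.-Y. (2024). Efficient data integration under prior probability shift. *Biometrics*, 80, ujae035.

Maity, S., Sun, Y. and Banerjee, M. (2022). Minimax optimal approaches to the label shift problem in non-parametric settings. *Journal of Machine Learning Research*, 23. arXiv:2003.10443.

McCullagh, P. (2014). An asymptotic approximation for the permanent of a doubly stochastic matrix. *Journal of Statistical Computation and Simulation*, 84, 404–414.

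Mordant, G. (2024). The entropic optimal (self-)transport problem: limit distributions for decreasing regularization with application to score function estimation. arXiv:2412.12007.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, 16, 1–32.

Saerens, M., Latinne, P. and Decaestecker, C. (2002). Adjusting the outputs of a classifier to new a priori probabilities: a simple procedure. *Neural Computation*, 14, 21–41.

Sinkhorn, R. (1967). Diagonal equivalence to matrices with prescribed row and column sums. *American Mathematical Monthly*, 74, 402–405.
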